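\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\e}{\varepsilon}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\Pt}{\partial_t}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\tr}{\widetilde{\rho}}
\newcommand{\tu}{\widetilde{\mathbf u}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bb}{\mathbf b}
\newcommand{\bn}{\mathbf n}
\newcommand{\bF}{\mathbf F}
\newcommand{\bU}{\mathbf U}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
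\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Uad}{\mathcal U_{\mathrm{ad}}}

\begin{document}

\title{A rank condition for control of the density in linearized compressible Navier-Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The barotropic Navier-Stokes equations are linearized about a smooth flow in a smooth bounded three dimensional domain with no-slip walls. The control is a square integrable force acting along prescribed smooth vector fields. We prove that the reachable final densities have finite codimension in $H^1$ if and only if these fields, pulled back by the flow, span $\R^3$ at every particle, including those on the wall. Unless all the fields vanish, this is also equivalent to the existence of nonzero Pontryagin multipliers for all feasible tracking problems with a closed convex constraint on the final density. Two constant fields never satisfy the condition. One suitable time-independent field controls the density exactly, apart from its mass, for an open dense set of forced base flows. About a steady flow, two time-independent fields can suffice only if every boundary component is a torus, and they do in an example.
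\end{abstract}

\section{Introduction}
\subsection{Governing equations}
Fix $T>0$ and a bounded connected open set $\Om\subset\R^3$ with smooth boundary. Write $Q_T=(0,T)\times\Om$ and $\Gamma_T=(0,T)\times\partial\Om$. A barotropic viscous fluid with density $\tr$ and velocity $\tu$ obeys
\begin{equation}\label{NS}
\Pt\tr+\diver(\tr\tu)=0,\qquad \tr D_t\tu+\nabla p(\tr)=\cL\tu+\tr\,\mathbf f,
\end{equation}
where $D_t=\Pt+\tu\cdot\nabla$ and $\cL=\mu\Delta+(\mu+\lambda)\nabla\diver$. We assume $\mu>0$, $2\mu+3\lambda\ge0$ and $p\in C^\infty(0,\infty)$. A \emph{base flow} is a solution of \eqref{NS}, for some body force $\mathbf f$, which is smooth on $\overline{Q}_T$ and has $\tr>0$ on $\overline Q_T$ and $\tu=0$ on $\Gamma_T$.

With $\mathbf a=D_t\tu-\mathbf f$, the equations linearized about a base flow read
\begin{subequations}\label{lin}
\begin{align}
\Pt\rho+\diver(\rho\tu)+\diver(\tr\bu)&=g,\label{lin1}\\
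\tr(D_t\bu+\bu\cdot\nabla\tu)+\nabla(p'(\tr)\rho)+\rho\,\mathbf a-\cL\bu&=\bU,\label{lin2}\\
\bu|_{\Gamma_T}=0,\qquad(\rho,\bu)(0)&=(\rho_0,\bu_0).
\end{align}
\end{subequations}
The source $g$ serves only to define adjoint states. Unless stated otherwise,
\[
g=0,\qquad \bU=Bh=h_1\bb_1+\dots+h_m\bb_m .
\]
The matrix $B\in C^\infty(\overline Q_T;\R^{3\times m})$, with columns $\bb_j$, is given, and $h(t,x)\in\R^m$ is the control.

\subsection{Notation}
We abbreviate $L^p(0,T;H^k(\Om))$ by $L^p_t(H^k_x)$ and $C([0,T];H^k(\Om))$ by $C_t(H^k_x)$. Brackets $\langle\cdot,\cdot\rangle$ denote the integral of a product over $\Om$, or a duality pairing. The outer normal is $\bn$, and the gradient of a vector field is its Jacobian matrix. We put
\[
\kappa=\mu+\lambda,\qquad \nu=2\mu+\lambda,\qquad c=\tr\,p'(\tr),\qquad Y=\Big\{\rho\in H^1(\Om):\int_\Om\rho=0\Big\}.
\]
The flow $X_t$ of $\tu$, with $X_0=\mathrm{id}$, is a diffeomorphism of $\overline\Om$ that fixes every boundary point. We write $A(t,y)=(\nabla X_t(y))^{-1}$ and $(f\circ X)(t,y)=f(t,X_t(y))$. The symbol $\lesssim$ denotes inequality up to a constant factor.

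\subsection{Strong solutions}
\begin{theorem}[\cite{DMS}]\label{wp}
For $(\rho_0,\bu_0,g,\bU)\in H^1_x\times H^1_{0,x}\times L^2_t(H^1_x)\times L^2_t(L^2_x)$, system \eqref{lin} has a unique solution with
\[
\rho\in C_t(H^1_x),\qquad \bu\in C_t(H^1_{0,x})\cap L^2_t(H^2_x),\qquad \Pt\bu\in L^2_t(L^2_x).
\]
It depends linearly and continuously on the data.
\end{theorem}
For $g=0$ this is Theorem 1.1 of \cite{DMS}, together with the estimates in its appendix. The general case follows by subtracting the solution of $\Pt\rho+\diver(\rho\tu)=g$, $\rho(0)=0$. Since mass is conserved when $g=0$, we obtain a bounded operator
\[
\Lambda:L^2_t(L^2_x)\to Y,\qquad \Lambda h=\rho(T)\quad\text{for }(\rho_0,\bu_0)=(0,0).
\]

\subsection{Optimal control problem}
Let $\rho_0\in Y$, $\bu_0\in H^1_{0,x}$, $\rho_d,\bu_d\in L^2_t(L^2_x)$ and $R>0$, and let $W\subset Y$ be closed and convex. Define
\[
\cJ(h)=\frac12\int_0^T\Big(\|\rho-\rho_d\|_{L^2_x}^2+\|\bu-\bu_d\|_{L^2_x}^2+\|h\|_{L^2_x}^2\Big)\dt
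\]
and $\Uad=\{h\in L^2_t(L^2_x):\|h(t)\|_{L^2_x}\le R\text{ for a.e. }t\}$. We consider the problem
\begin{equation}\label{P}\tag{P}
\text{minimize }\cJ(h)\text{ over all }h\in\Uad\text{ with }\rho(T)\in W.
\end{equation}
Call \eqref{P} \emph{feasible} if some control meets the constraints. It then has a unique solution $(\rho^*,\bu^*,h^*)$, by weak compactness and strict convexity.

Doboszczak, Mohan and Sritharan \cite{DMS} treat this system, cost and control set with $B=I$, under constraints on the trajectory in place of our terminal constraint. Their maximum principle does not exclude that all multipliers vanish. Their force also has three components, whereas the density is a scalar. We ask which force directions are needed for every constraint $\rho(T)\in W$ to have a nonzero multiplier.

The usual sufficient condition for nonzero multipliers is finite codimension of a reachable set; see Li and Yong \cite{LY}. Liu, L\"u and Zhang \cite{LLZ} identify it with a controllability property and with a weak observability estimate. The main task here is to decide when it holds for \eqref{lin}.

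Controllability of compressible flow linearized about constant states is studied by Maity \cite{M} in one and two dimensions. Ervedoza, Glass and Guerrero \cite{EGG} control the nonlinear system near constant states in two and three dimensions, acting on the whole boundary. The closest results with few controls are those of Beauchard, Koenig and Le Balc'h \cite{BKL} and of Koenig and Lissy \cite{KL}. The latter characterize null controllability of regular data for parabolic-transport systems by a Kalman condition. Both papers assume constant coefficients on the one dimensional torus. We control only the density, but allow three dimensions, a wall, and arbitrary smooth $B$ and base flow. The mechanism we use, the turning of wave vectors by the flow, is absent in one dimension and about constant states.

For incompressible flow, two constant force directions control the Stokes system \cite{CG}. Coron and Lissy \cite{CL} remove a further component by linearizing about a specially constructed flow; see also the recent preprint \cite{S}. The idea that a base flow can replace missing components comes from \cite{CL}. A criterion of the same shape as ours, positivity of a finite dimensional Gramian along every ray, was proved by Cui, Laurent and Wang \cite{CLW} for wave systems on manifolds without boundary. We know of no earlier criterion of this kind for \eqref{lin}.

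\section{The rank condition and main theorems}
We begin with a formal computation, which the proofs do not rely on. At short wavelengths viscosity dominates inertia. A wave in $q=\rho/\tr$ with wave vector $\xi$ then satisfies, to leading order,
\[
D_t\widehat q+\frac c\nu\,\widehat q=-\frac{i\,\xi\cdot B\widehat h}{\nu|\xi|^2}.
\]
The force has no effect on it while $B^T\xi=0$, and for $m<3$ there are such $\xi$ at every point. However, a wave that starts at $y$ with wave vector $k$ has $\xi=A(t,y)^Tk$ at time $t$. It escapes the control only if $B^T\xi$ vanishes at all times.

\begin{definition}
The \emph{rank condition} holds if the matrix
\[
G(y)=\int_0^TA(t,y)\,(BB^T)(t,X_t(y))\,A(t,y)^T\dt
\]
is positive definite for every $y\in\overline\Om$. Equivalently, for every $y\in\overline\Om$ the vectors $A(t,y)\bb_j(t,X_t(y))$, with $0\le t\le T$ and $1\le j\le m$, span $\R^3$.
\end{definition}

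Given $\lambda_0\ge0$ and $\eta\in(H^1_x)^*$, the \emph{adjoint state} $(\sigma,\bz)\in L^2(0,T;(H^1_x)^*)\times L^2_t(L^2_x)$ is defined by
\begin{equation}\label{adj}
\int_0^T\big(\langle\sigma,g\rangle+\langle\bz,\bU\rangle\big)\dt
=\langle\eta,\rho(T)\rangle+\lambda_0\int_0^T\big(\langle\rho^*-\rho_d,\rho\rangle+\langle\bu^*-\bu_d,\bu\rangle\big)\dt
\end{equation}
for all $(g,\bU)$ as in Theorem \ref{wp}, where $(\rho,\bu)$ solves \eqref{lin} with zero initial data. We identify $Y^*$ with the functionals that vanish on constants. This discards the trivial multiplier produced by conservation of mass.

\begin{definition}
A \emph{multiplier} for \eqref{P} is a pair $(\lambda_0,\eta)\in[0,\infty)\times Y^*$ such that
\begin{equation}\label{cone}
\langle\eta,w-\rho^*(T)\rangle\le0\qquad\text{for all }w\in W,
\end{equation}
and, for a.e. $t$,
\begin{equation}\label{pmp}
\frac{\lambda_0}2\|h^*(t)\|_{L^2_x}^2+\langle B^T\bz(t),h^*(t)\rangle
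=\min_{\|v\|_{L^2_x}\le R}\Big(\frac{\lambda_0}2\|v\|_{L^2_x}^2+\langle B^T\bz(t),v\rangle\Big).
\end{equation}
\end{definition}

\begin{theorem}\label{main}
Fix a base flow and let $B\not\equiv0$. The following are equivalent.
\begin{enumerate}
\item[(a)] The rank condition holds.
\item[(b)] $\Ran\Lambda$ has finite codimension in $Y$.
\item[(c)] Problem \eqref{P} has a multiplier $(\lambda_0,\eta)\ne(0,0)$ for all data $\rho_0,\bu_0,\rho_d,\bu_d,R,W$ for which it is feasible.
\end{enumerate}
If they fail, there is $\rho_0\in Y$ such that, with $\bu_0=0$, no control $h\in L^2_t(L^2_x)$ achieves $\rho(T)=0$.
\end{theorem}

The criterion involves neither the pressure law nor the viscosities. Nor does the wall impose an additional condition of Lopatinskii type; this is the content of Lemma \ref{halfline}. The next theorem removes the finite dimensional defect under hypotheses on $B(T,\cdot)$ alone.

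\begin{theorem}\label{exact}
Assume the rank condition. Suppose that $B(T)^T\bn$ vanishes nowhere on $\partial\Om$, and that every $\varphi\in C^\infty(\Om)$ with $B(T)^T\nabla\varphi=0$ is constant. Then $\Ran\Lambda=Y$.
\end{theorem}

Let $\mathcal V$ be the space of smooth vector fields on $\overline Q_T$ that vanish on $\Gamma_T$, with the $C^\infty$ topology. Each $\tu\in\mathcal V$ is the velocity of a base flow: choose any smooth positive $\tr(0)$, and let \eqref{NS} determine $\tr$ and $\mathbf f$.

\begin{theorem}\label{count}
Let $B$ be independent of time.
\begin{enumerate}
\item[(i)] If $B^T\bn$ vanishes at a point of $\partial\Om$, the rank condition fails for every base flow. This applies to every constant matrix $B$ of rank at most two.
\item[(ii)] If $B^T\bn$ vanishes nowhere on $\partial\Om$ and $B(x)=0$ for at most finitely many $x$, the rank condition holds for an open dense set of $\tu\in\mathcal V$. Every $\Om$ carries such a $B$ with $m=1$ for which $\Ran\Lambda=Y$ whenever $\tu$ is in this set.
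\item[(iii)] For a steady base flow the rank condition requires $m\ge2$. If it holds with $m=2$, every component of $\partial\Om$ is a torus. In a solid torus of revolution there are a steady forced base flow and a $B$ with $m=2$ such that $\Ran\Lambda=Y$ for every $T>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
In a ball centered at the origin, (ii) applies to the radial force $\bU=h(t,x)\,x$. About a fluid at rest, the same force reaches only a subspace of infinite codimension.
\end{remark}

\begin{remark}
All statements refer to the spaces of Theorem \ref{wp}. The final velocity is left free. Thus the rank condition is shown to be necessary for null controllability of the full state in these spaces, but we do not claim that it is sufficient. We also make no claim about smoother data when it fails.
\end{remark}

\section{Mathematical preliminaries}
We use two facts about a bounded operator between Hilbert spaces whose range has finite codimension. Its range is closed, and every compact perturbation of it again has a range of finite codimension. We also use that the Dirichlet inverse $E=(-\cL)^{-1}$ maps $H^j_x$ boundedly into $H^{j+2}_x\cap H^1_{0,x}$ for every integer $j\ge0$ \cite{ADN}.

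Dropping inertia and lower order terms from \eqref{lin} gives the \emph{quasi-static system}
\begin{equation}\label{qs}
D_tq+\diver\bv=g,\qquad-\cL\bv+c\nabla q=\bF,\qquad\bv|_{\Gamma_T}=0,\qquad q(0)=q_0.
\end{equation}

\begin{lemma}\label{qswp}
Let $j\in\{0,1\}$ and $(q_0,g,\bF)\in H^{1+j}_x\times L^2_t(H^{1+j}_x)\times L^2_t(H^j_x)$. Then \eqref{qs} has a unique solution with $q,D_tq\in L^2_t(H^{1+j}_x)$ and $\bv\in L^2_t(H^{2+j}_x)$. It depends continuously on the data, and
\begin{equation}\label{L1}
\|q\|_{C_t(H^{1+j}_x)}\lesssim\|q_0\|_{H^{1+j}_x}+\|g\|_{L^1_t(H^{1+j}_x)}+\|\bF\|_{L^1_t(H^j_x)}.
\end{equation}
For $g=0$ and $\bF=0$, the map $q_0\mapsto q(T)$ is an isomorphism of $H^1_x$.
\end{lemma}
\begin{proof}
Substitute $\bv=E(\bF-c\nabla q)$ into the first equation and compose with $X_t$. This gives a linear ordinary differential equation for $q\circ X$ in $H^{1+j}_x$. Its coefficient
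\[
r\mapsto\big[\diver E\big(c\nabla(r\circ X_t^{-1})\big)\big]\circ X_t
\]
is uniformly bounded and strongly continuous in $t$. Picard iteration solves it in both time directions, and Gr\"onwall's lemma gives \eqref{L1}.
\end{proof}

Define $\Lambda_0h=q(T)$, where $q$ solves \eqref{qs} with $q_0=0$, $g=0$, $\bF=Bh$. The change of unknowns in the next proof is a variant of the effective viscous flux device \cite{H}, which is used for control in \cite{EGG}.

\begin{lemma}\label{inertia}
The operator $\Lambda-\tr(T)\Lambda_0:L^2_t(L^2_x)\to H^1_x$ is compact. For $h=0$ and $\bu_0=0$, the map $\rho_0\mapsto\rho(T)$ is Fredholm on $H^1_x$.
\end{lemma}
\begin{proof}
Let $(\rho,\bu)$ solve \eqref{lin} with $\bu_0=0$, and put $r=\rho/\tr$. Then
\[
D_tr+\diver\bu=-\bu\cdot\nabla\log\tr,\qquad \Pt(\tr\bu)-\cL\bu+c\nabla r=Bh+\bF_1.
\]
Here $\bF_1$ is a combination of $r$, $\bu$ and $\nabla\bu$ with smooth coefficients, so $\bF_1\in L^2_t(H^1_x)$. The field $\bw=E(\tr\bu)$ satisfies
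\[
\bw\in L^2_t(H^4_x)\cap C_t(H^3_x),\qquad\Pt\bw\in L^2_t(H^2_x\cap H^1_{0,x}),\qquad\bw(0)=0.
\]
The pair $(r-\diver\bw,\ \bu+\Pt\bw)$ solves \eqref{qs} with $q_0=\rho_0/\tr(0)$ and
\[
g=-\bu\cdot\nabla\log\tr-\tu\cdot\nabla\diver\bw,\qquad \bF=Bh+\bF_1-c\nabla\diver\bw.
\]
Observe that $g\in L^2_t(H^2_x)$ and $\bF-Bh\in L^2_t(H^1_x)$. Let $q$ solve \eqref{qs} with data $(q_0,0,Bh)$. Lemma \ref{qswp} with $j=1$, applied to the difference, yields
\[
\|\rho(T)-\tr(T)q(T)\|_{H^2_x}\lesssim\|\rho_0\|_{H^1_x}+\|h\|_{L^2_t(L^2_x)}.
\]
Both claims follow, since $H^2_x$ embeds compactly in $H^1_x$ and $q_0\mapsto q(T)$ is invertible when $h=0$.
\end{proof}

We now regard the control as an unknown of \eqref{qs}. Define
\begin{align*}
\mathbb E&=\{(q,\bv,h):\ q,D_tq\in L^2_t(H^1_x),\ q(0)=0,\ \bv\in L^2_t(H^2_x\cap H^1_{0,x}),\ h\in L^2_t(L^2_x)\},\\
\mathbb F&=L^2_t(H^1_x)\times L^2_t(L^2_x)\times H^1_x,\qquad\quad
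\mathbb F^+=L^2_t(H^2_x)\times L^2_t(H^1_x)\times H^2_x,
\end{align*}
and let $\cP:\mathbb E\to\mathbb F$ be the operator
\[
\cP(q,\bv,h)=\big(D_tq+\diver\bv,\ -\cL\bv+c\nabla q-Bh,\ q(T)\big).
\]
A \emph{parametrix} of $\cP$ is a bounded operator $\cS:\mathbb F\to\mathbb E$ such that $\cP\cS-I$ is bounded from $\mathbb F$ to $\mathbb F^+$.

\begin{proposition}\label{param}
Under the rank condition, $\cP$ has a parametrix.
\end{proposition}
The proof is given in the Appendix. The last lemma will supply constraints without multipliers. Constructions of this type are classical in the theory of operator ranges, cf. \cite{FW}.

\begin{lemma}\label{cube}
If $Z=\Ran\Lambda$ has infinite codimension in $Y$, there is a compact convex set $W_0=-W_0\subset Y$ with dense span such that $W_0\cap Z=\{0\}$.
\end{lemma}
\begin{proof}
A proper subspace has dense complement. We can therefore choose, inductively, unit vectors $e_1,e_2,\dots$ that are linearly independent modulo $Z$ and have dense span. The image $\mathcal K$ of the closed unit ball under $\Lambda$ is weakly compact, hence closed. Put $\e_1=1/2$. Given $\e_1,\dots,\e_n$, let $\delta_n>0$ be the distance from $n\mathcal K$ to the compact set
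\[
\Big\{\sum_{j\le n}t_j\e_je_j:\ \tfrac1n\le\max_{j\le n}|t_j|\le1\Big\},
\]
and put $\e_{n+1}=2^{-n-1}\min(1,\delta_1,\dots,\delta_n)$. Then $\sum_{j>n}\e_j<\delta_n$. Let $W_0=\{\sum_jt_j\e_je_j:|t_j|\le1\}$. If some $t_j\ne0$, the corresponding sum lies outside $n\mathcal K$ for all large $n$, and hence outside $Z$.
\end{proof}

\section{Proof of the equivalence}
We now prove Theorem \ref{main}. By Lemma \ref{inertia}, (b) holds if and only if $\Ran\Lambda_0$ has finite codimension in $H^1_x$.

\subsection{Sufficiency of the rank condition}
Assume (a). For $q_T\in H^1_x$ put $(q,\bv,h)=\cS(0,0,q_T)$. Then $\cP(q,\bv,h)=(g,\bF,q_T+r)$, where the norm of $(g,\bF,r)$ in $\mathbb F^+$ is $\lesssim\|q_T\|_{H^1_x}$. Lemma \ref{qswp} with $j=1$ gives
\[
\|\Lambda_0h-q_T\|_{H^2_x}\lesssim\|q_T\|_{H^1_x}.
\]
So $q_T\mapsto\Lambda_0h$ is a compact perturbation of the identity, and (b) follows.

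\subsection{Necessity of the rank condition}
Assume (b), and complexify all spaces. The transpose of $\Lambda_0$ has closed range and finite dimensional kernel. Hence there is $C$ such that
\begin{equation}\label{weakobs}
\limsup_{N\to\infty}\|\ell_N\|\le C\limsup_{N\to\infty}\|\ell_N\circ\Lambda_0\|\qquad\text{whenever }\ell_N\rightharpoonup0\text{ in }(H^1_x)^*.
\end{equation}
Fix a unit vector $k$ and a real $a_0\in C_c^\infty(\Om)$. Let $\phi=k\cdot X_t^{-1}(x)$, so that $D_t\phi=0$ and $(\nabla\phi)\circ X=A^Tk$. Let $a$ solve
\[
\Pt a+\diver(a\tu)=\frac c\nu\,a,\qquad a(0)=a_0.
\]
Then $a\circ X$ is $a_0$ times a fixed smooth positive function. Define
\[
\theta_N=Nae^{iN\phi},\qquad \bz_N=\frac{i\,a\nabla\phi}{\nu|\nabla\phi|^2}\,e^{iN\phi}.
\]
The leading terms cancel in both of the following expressions:
\[
\Pt\theta_N+\diver(\theta_N\tu)+\diver(c\bz_N)=\alpha_1e^{iN\phi},\qquad
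\cL\bz_N+\nabla\theta_N=(N\alpha_2+\alpha_3)e^{iN\phi}.
\]
The $\alpha_j$ are smooth, independent of $N$, and vanish near $\partial\Om$. Test \eqref{qs}, with data $(0,0,Bh)$, against $(\theta_N,\bz_N)$ to get
\[
\langle\theta_N(T),\Lambda_0h\rangle=\int_{Q_T}B^T\bz_N\cdot h+\int_{Q_T}\big(\alpha_1q+(N\alpha_2+\alpha_3)\cdot\bv\big)e^{iN\phi}.
\]
Since $\nabla\phi\ne0$, we may integrate by parts once in the term with $q$ and twice in the terms with $\bv$. The last integral is therefore $O(N^{-1})\|h\|_{L^2_t(L^2_x)}$.

By the same integration by parts, $\ell_N=\theta_N(T)$ is bounded in $(H^1_x)^*$ and tends to zero in $(H^2_x)^*$. Thus $\ell_N\rightharpoonup0$. Testing it against $N^{-1}a(T)e^{-iN\phi(T)}$ shows that $\|a_0\|_{L^2_x}\lesssim\liminf\|\ell_N\|$. Now \eqref{weakobs} gives
\[
\int_\Om a_0^2\lesssim\int_{Q_T}a^2|B^T\nabla\phi|^2\lesssim\int_\Om a_0^2\;k\cdot Gk,
\]
with constants independent of $a_0$ and $k$. So $G$ is uniformly positive definite on $\Om$, and by continuity on $\overline\Om$. This is (a).

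If every $\rho_0\in Y$ could be driven to $\rho(T)=0$, then $\Ran\Lambda$ would contain the image of $Y$ under the Fredholm map of Lemma \ref{inertia}, and (b) would hold. This proves the last assertion of the theorem.

\subsection{Multipliers}
By \eqref{adj}, the convex functional $h\mapsto\lambda_0\cJ(h)+\langle\eta,\rho[h](T)\rangle$ has gradient $\lambda_0h^*+B^T\bz$ at $h^*$. The constraint defining $\Uad$ is pointwise in time, so the associated variational inequality can be localized in $t$. Therefore \eqref{pmp} is equivalent to
\begin{equation}\label{lagr}
h^*\text{ minimizes }\lambda_0\cJ(h)+\langle\eta,\rho[h](T)\rangle\text{ over }\Uad.
\end{equation}

Assume (b), so that $Z=\Ran\Lambda$ is closed. We first show that $\Lambda(\Uad)$ contains a ball of $Z$. By \eqref{L1}, the Hilbert adjoint $\Lambda_0^*$ takes values in $L^\infty_t(L^2_x)$. As $\Ran\Lambda_0$ is closed, it equals $\Ran\Lambda_0\Lambda_0^*$. By Lemma \ref{inertia}, $\Ran\Lambda\Lambda_0^*$ is then closed and of finite codimension. The larger subspace $\Lambda(L^\infty_t(L^2_x))$ is consequently closed. It is dense in $Z$, so it equals $Z$, and the open mapping theorem provides the ball.

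The rest is the separation argument associated with finite codimension \cite{LY,LLZ}. The set
\[
\mathcal C=\big\{(\cJ(h)-\cJ(h^*)+s,\ \rho[h](T)-w):\ h\in\Uad,\ w\in W,\ s>0\big\}\subset\R\times Y
\]
is convex and does not contain $0$. Since $\cJ$ is bounded on $\Uad$, it contains a nonempty relatively open subset of a translate of $\R\times Z$. Its affine hull is generated by this translate and finitely many points of $\mathcal C$. The hull is thus closed, and $\mathcal C$ has nonempty interior in it. If $0$ lies outside the hull, separate it from the hull. Otherwise separate $0$ from $\mathcal C$ within the hull and extend the functional. In both cases we obtain $(\lambda_0,\eta)\ne0$ that is nonnegative on $\mathcal C$. Letting $s\to\infty$ gives $\lambda_0\ge0$. Letting $s\to0$ with $h=h^*$ gives \eqref{cone}, and with $w=\rho^*(T)$ it gives \eqref{lagr}. This proves (c).

Suppose now that (b) fails. Since $B\not\equiv0$, some choice of $a_0$ and $k$ above makes $\|\ell_N\circ\Lambda_0\|$ tend to a positive limit. So $\Lambda_0$ is not compact, and $\Lambda\ne0$. Choose $h_1\in\Uad$ with $\rho_1=\Lambda h_1\neq0$. Take $\rho_0,\bu_0,\rho_d,\bu_d$ equal to zero and $W=\rho_1+W_0$, with $W_0$ from Lemma \ref{cube}. Then \eqref{P} is feasible and $\rho^*(T)=\rho_1$. As $W_0$ is symmetric and has dense span, \eqref{cone} forces $\eta=0$. If $\lambda_0>0$, then \eqref{lagr} gives $h^*=0$, which contradicts $\Lambda h^*=\rho_1$. So (c) fails, and Theorem \ref{main} is proved.

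\section{Exact controllability of the density}
We prove Theorem \ref{exact}. Let $\eta\in(H^1_x)^*$ vanish on $\Ran\Lambda$. Since this range is closed, it suffices to show that $\eta$ is a multiple of $\rho\mapsto\int_\Om\rho$.

\begin{lemma}\label{impulse}
If $v\in C^\infty(\overline\Om;\R^m)$ vanishes on $\partial\Om$, then $\langle\eta,\diver(B(T)v)\rangle=0$.
\end{lemma}
\begin{proof}
Let $I=(T-\e,T)$ and $h_\e=\e^{-2}\mathbf 1_Iv$. Put $\bu^0=\e^{-2}(t-T+\e)_+Bv/\tr$, and let $\rho^0$ solve \eqref{lin1} with this velocity and zero initial value. Integration along characteristics shows that $\rho^0$ is bounded in $C_t(H^1_x)$ uniformly in $\e$, and that
\[
\rho^0(T)\to-\tfrac12\diver(B(T)v)\quad\text{in }H^1_x\quad\text{as }\e\to0.
\]
The pair $(\rho^0,\bu^0)$ satisfies \eqref{lin2} with $\bU=Bh_\e$, up to an error that is supported in $I$ and is $O(\e^{-1})$ in $L^2_x$. Its difference $(\rho^1,\bu^1)$ from the true solution thus vanishes before $T-\e$. By Theorem \ref{wp}, $\bu^1=O(\e^{-1/2})$ in $L^2_t(H^2_x)\cap C_t(H^1_x)$. Equation \eqref{lin1} gives
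\[
\|\rho^1(T)\|_{H^j_x}\lesssim\int_I\|\bu^1\|_{H^{j+1}_x}\dt,
\]
which is $O(1)$ for $j=1$ and $O(\e^{1/2})$ for $j=0$. Hence $\Lambda h_\e\rightharpoonup-\frac12\diver(B(T)v)$ in $H^1_x$.
\end{proof}

\begin{lemma}\label{smooth}
The restriction of $\eta$ to $C_c^\infty(\Om)$ is given by a function in $C^\infty(\Om)$.
\end{lemma}
\begin{proof}
Let $(\sigma,\bz)$ be defined by \eqref{adj} with $\lambda_0=0$. Then $B^T\bz=0$. Taking $(\rho,\bu)\in C_c^\infty((0,T]\times\Om)$ in \eqref{adj} gives, in the sense of distributions in $\Om$,
\begin{equation}\label{adjpde}
\begin{aligned}
D_t\sigma+p'(\tr)\diver\bz&=\mathbf a\cdot\bz,&\sigma(T)&=\eta,\\
\tr D_t\bz+\cL\bz+\tr\nabla\sigma&=\tr(\nabla\tu)^T\bz,\qquad&\bz(T)&=0.
\end{aligned}
\end{equation}
Let $\cH^s=L^2(0,T;H^s_{\mathrm{loc}}(\Om))$, a space preserved by composition with $X$. We show by induction that $\sigma\in\cH^{s-1}$ and $\bz\in\cH^s$ for every integer $s\ge0$. This holds for $s=0$. Assume it for some $s$.

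We use the interior pseudodifferential calculus \cite[\S18.1]{Ho}. Let $\cL^\sharp$ and $\Delta^\sharp$ be properly supported parametrices of $\cL$ and $\Delta$ in $\Om$. Since $\cL\nabla=\nu\nabla\Delta$, the operator $\cL^\sharp\nabla-\nu^{-1}\nabla\Delta^\sharp$ is smoothing. The second equation of \eqref{adjpde} gives
\[
\Pt(\tr\bz)+\cL\bz+\nabla(\tr\sigma)\in\cH^{s-1}.
\]
Apply $\cL^\sharp$ and put $\bw=\cL^\sharp(\tr\bz)\in\cH^{s+2}$. As $\tu\cdot\nabla\bw\in\cH^{s+1}$, we get
\begin{equation}\label{key}
D_t\bw+\bz+\nu^{-1}\nabla\Delta^\sharp(\tr\sigma)\in\cH^{s+1}.
\end{equation}
Take the divergence of \eqref{key} and insert it in the first equation of \eqref{adjpde}. It follows that $\sigma_1=\sigma-p'(\tr)\diver\bw$ satisfies $D_t\sigma_1-(c/\nu)\sigma_1\in\cH^s$. Integrating along the flow, we find a time-independent $\sigma_*\in H^{s-1}_{\mathrm{loc}}(\Om)$ with
\begin{equation}\label{profile}
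\sigma\circ X-\gamma\sigma_*\in\cH^s,\qquad \gamma=\exp\int_0^t\frac c\nu\circ X .
\end{equation}

Define
\[
P_tf=\Big[B^T\nabla\Delta^\sharp\big(\tr\,((\gamma f)\circ X_t^{-1})\big)\Big]\circ X_t .
\]
This is a smooth family of pseudodifferential operators of order $-1$. Its principal symbol at $(y,k)$ is $-i\tr\gamma B^TA^Tk/|A^Tk|^2$, where $\tr$ and $B$ are evaluated at $(t,X_t(y))$. Multiply \eqref{key} by $B^T$, and use $B^T\bz=0$ and \eqref{profile}:
\[
P_t\sigma_*+\nu\,\Pt\big[(B^T\bw)\circ X\big]\in\cH^{s+1}.
\]
Apply the first order operator $Q_tf=t(T-t)\sum_j(A(\bb_j\circ X))\cdot\nabla f_j$ and integrate over $(0,T)$. After an integration by parts in time, the term with $\bw$ lies in $H^{s+1}_{\mathrm{loc}}$. Hence
\[
\Big(\int_0^TQ_tP_t\dt\Big)\sigma_*\in H^s_{\mathrm{loc}}(\Om).
\]
The operator in parentheses has order zero and principal symbol
\[
\int_0^Tt(T-t)\,\tr\gamma\,\frac{|B^TA^Tk|^2}{|A^Tk|^2}\dt,
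\]
which is positive by the rank condition. Elliptic regularity gives $\sigma_*\in H^s_{\mathrm{loc}}$, and so $\sigma\in\cH^s$.

Now \eqref{adjpde} gives $\Pt\bz+\tr^{-1}\cL\bz\in\cH^{s-1}$. For $\chi\in C_c^\infty(\Om)$ and $|\alpha|\le s$, the field $\mathbf z=\chi\partial_x^\alpha\bz\in L^2_t(L^2_x)$ therefore satisfies
\[
\tr\Pt\mathbf z+\cL\mathbf z\in L^2_t(H^{-1}_x),\qquad\mathbf z(T)=0.
\]
It vanishes near $\partial\Om$, so it is the unique solution by transposition of this backward parabolic Dirichlet problem. It thus coincides with the energy solution, which lies in $L^2_t(H^1_{0,x})$. Hence $\bz\in\cH^{s+1}$, and the induction is complete.

By \eqref{adjpde}, both $\sigma$ and $\Pt\sigma$ lie in every $\cH^s$. So $\sigma(T)$ is smooth in $\Om$.
\end{proof}

Let $\varphi$ be the function given by Lemma \ref{smooth}. Lemma \ref{impulse} shows that $B(T)^T\nabla\varphi=0$, so $\varphi$ is constant. After subtracting a multiple of the integral, which vanishes on $\Ran\Lambda$, we may assume that $\eta=0$ on $H^1_{0,x}$.

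Fix $d\in C^\infty(\overline\Om)$ with $d>0$ in $\Om$, and with $d=0$ and $\nabla d=-\bn$ on $\partial\Om$. Given $\psi\in C^\infty(\overline\Om)$, choose a smooth $v$ with $-(B(T)^T\bn)\cdot v=\psi$ on $\partial\Om$. Then $\psi-\diver(B(T)\,d\,v)\in H^1_{0,x}$, and Lemma \ref{impulse} gives $\langle\eta,\psi\rangle=0$. Thus $\eta=0$, and Theorem \ref{exact} is proved.

\section{The number of controls}
This section proves Theorem \ref{count}.

\subsection{The obstruction at the wall}
Let $y\in\partial\Om$. The flow fixes the boundary pointwise, so $A(t,y)$ preserves the tangent plane and $A(t,y)^T\bn$ is parallel to $\bn$. If $B(y)^T\bn=0$, it follows that $G(y)\bn=0$. If $B$ is constant of rank at most two, take a unit vector $k$ with $B^Tk=0$. At a point where $k\cdot x$ is maximal on $\overline\Om$ we have $\bn=k$. This proves (i).

\subsection{Generic flows}
The rank condition is open in $\mathcal V$, because $G$ depends continuously on $\tu$, uniformly on $\overline\Om$. To prove density, fix $\tu\in\mathcal V$. Let $\mathcal O$ be a small ball about $0$ in the $12$-dimensional space of affine maps $L:\R^3\to\R^3$. With $d$ as above, for $L\in\mathcal O$ the map
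\[
\Psi_L(x)=x+d(x)L(x)
\]
is a diffeomorphism of $\overline\Om$ that fixes the boundary pointwise. Choose distinct $t_1,\dots,t_6\in(0,T)$ and $\chi_j\in C_c^\infty((0,T);[0,1])$ with disjoint supports and $\chi_j(t_j)=1$. For $\mathbf L=(L_1,\dots,L_6)\in\mathcal O^6$, the maps
\[
X^{\mathbf L}_t=\Psi_{\sum_j\chi_j(t)L_j}\circ X_t
\]
form the flow of a field $\tu^{\mathbf L}\in\mathcal V$, and $\tu^{\mathbf L}\to\tu$ as $\mathbf L\to0$. If the rank condition fails for $\tu^{\mathbf L}$, there are $y\in\overline\Om$ and $k\in S^2$ such that
\begin{equation}\label{bad}
B(x_j)^T\xi_j=0\quad(1\le j\le6),\qquad x_j=X^{\mathbf L}_{t_j}(y),\quad\xi_j=(\nabla X^{\mathbf L}_{t_j}(y))^{-T}k.
\end{equation}
The pair $(x_j,\xi_j)$ depends only on $y$, $k$ and $L_j$.

Suppose first that $y\in\Om$. For $x\in\Om$ the affine map $L\mapsto(\Psi_L(x),\nabla\Psi_L(x))$ is invertible, because $d(x)\neq0$. So $L_j\mapsto(x_j,\xi_j)$ is a submersion. The set $\{(x,\xi):B(x)^T\xi=0\}$ is covered by the hypersurfaces $\{\bb_i(x)\ne0,\ \bb_i(x)\cdot\xi=0\}$ and the finitely many fibers over zeros of $B$. Hence the solutions $(y,k,\mathbf L)$ of \eqref{bad} lie in finitely many submanifolds of $\Om\times S^2\times\mathcal O^6$ of codimension at least six.

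Suppose next that $y\in\partial\Om$. We may restrict $y$ to an open part of $\partial\Om$ on which some column $\bb$ has $\bb\cdot\bn\ne0$. Here $x_j=y$. With $V=L_j(y)$ and $\xi=A(t_j,y)^Tk$,
\[
\xi_j=\xi+\frac{V\cdot\xi}{1-V\cdot\bn}\,\bn,\qquad
\nabla_V(\bb\cdot\xi_j)=\frac{\bb\cdot\bn}{1-V\cdot\bn}\,\xi_j\ne0.
\]
So the six equations $\bb\cdot\xi_j=0$ again define a submanifold of codimension six.

In both cases $(y,k)$ ranges over a manifold of dimension at most five. The values of $\mathbf L$ for which \eqref{bad} has a solution therefore form a null set. This proves density.

Finally, take a Morse function $\psi$ on $\overline\Om$ with $\partial_\bn\psi>0$ on $\partial\Om$, for instance a small perturbation of $-d$. Then $B=\nabla\psi$ satisfies the hypotheses of (ii), with $m=1$. Each forward orbit of $-\nabla\psi$ starting in $\Om$ stays in a compact subset of $\Om$ and accumulates at a critical point. A function $\varphi\in C^\infty(\Om)$ with $\nabla\psi\cdot\nabla\varphi=0$ therefore takes finitely many values, and is constant. Theorem \ref{exact} completes the proof of (ii).

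\subsection{Steady flows}
At $y\in\partial\Om$ we have $\nabla\tu=\boldsymbol\tau\otimes\bn$, where $\boldsymbol\tau=\partial_\bn\tu$. For a steady base flow, $\diver(\tr\tu)=0$ gives $\boldsymbol\tau\cdot\bn=0$. Thus $\nabla\tu(y)$ has square zero, and
\[
A(t,y)=I-t\,\boldsymbol\tau\otimes\bn.
\]
All the vectors $A\bb_j$ lie in the span of $\bb_1,\dots,\bb_m,\boldsymbol\tau$. The rank condition therefore requires $m\ge2$. For $m=2$ it requires the tangent field $\boldsymbol\tau$ to vanish nowhere. Each component of $\partial\Om$ is a closed orientable surface, so it must then be a torus by the Poincar\'e--Hopf theorem.

For the example, use cylindrical coordinates $(r,\vartheta,z)$. Let $\omega=1-(r-2)^2-z^2$ and $\Om=\{\omega>0\}$, and put
\[
\tr=1,\qquad\tu=\omega\,\partial_\vartheta,\qquad\bb_1=\partial_r-\cos\vartheta\,\partial_\vartheta,\qquad\bb_2=\partial_z-\sin\vartheta\,\partial_\vartheta.
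\]
The field $\tu$ is divergence free, so this is a steady base flow for a suitable $\mathbf f$. Its flow is $\vartheta\mapsto\vartheta+t\omega$, and carries a covector $k$ to $k-tk_\vartheta\,\mathrm d\omega$. If $G(y)k=0$, then for all $t\in[0,T]$,
\[
k_r-tk_\vartheta\partial_r\omega=k_\vartheta\cos(\vartheta+t\omega),\qquad
k_z-tk_\vartheta\partial_z\omega=k_\vartheta\sin(\vartheta+t\omega).
\]
Suppose $k_\vartheta\ne0$. Two derivatives in $t$ give $\omega=0$, and one derivative then gives $\mathrm d\omega=0$. This is impossible. So $k_\vartheta=0$, and then $k=0$.

The rank condition thus holds, and $B^T\bn\neq0$ by (i). Moreover $[\bb_1,\bb_2]=\partial_\vartheta$, so a smooth function annihilated by $\bb_1$ and $\bb_2$ is constant. Theorem \ref{exact} gives $\Ran\Lambda=Y$, which proves (iii).

\appendix
\section{Proof of Proposition \ref{param}}
We freeze coefficients, as for elliptic boundary problems \cite{ADN}, but only in the particle label. The whole time dependence is retained. Functions may be complex valued, and real parts are taken at the end.

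Fix $y_0\in\overline\Om$. Choose a smooth chart $z\mapsto y(z)$ with $y(0)=y_0$ that identifies $\Om$ near $y_0$ with $D=\R^3$ or $D=\R^3_+=\{z_3>0\}$ near $0$. Compose scalars, and the Cartesian components of vectors, with $x=X_t(y(z))$. Then $D_t$ becomes $\Pt$, and $\nabla$ becomes $M(t,z)\nabla_z$ with $M=A^T(\nabla_zy)^{-T}$.

Write $M(t)$, $c(t)$, $B(t)$ for the values at $z=0$. The rank condition gives
\begin{equation}\label{frozen}
|k|^2\lesssim\int_0^T|B(t)^TM(t)k|^2\dt\qquad(k\in\R^3).
\end{equation}
Let $\nabla_t=M(t)\nabla_z$, and form $\diver_t$, $\Delta_t$ and $\cL_t$ from $\nabla_t$. The model operator is
\[
\cP_0(q,\bv,h)=\big(\Pt q+\diver_t\bv,\ -\cL_t\bv+c(t)\nabla_tq-B(t)h,\ q(T)\big).
\]
On a model domain, $\mathbb E$, $\mathbb F$ and $\mathbb F^+$ are defined as before, with $\Pt$ in place of $D_t$.

\subsection{The model problems}
\begin{lemma}\label{whole}
On $\R^3$, the operator $\cP_0$ has a parametrix which is a Fourier multiplier in $z$.
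\end{lemma}
\begin{proof}
Take the Fourier transform of $\cP_0(q,\bv,h)=(g,\bF,q_T)$ at $k\ne0$, and put $\xi=M(t)k$. The second equation gives
\[
\widehat\bv=(\mu|\xi|^2+\kappa\,\xi\otimes\xi)^{-1}(\widehat\bF+B\widehat h-ic\,\xi\,\widehat q),
\]
and the first becomes
\[
\Pt\widehat q+\frac c\nu\,\widehat q=\widehat g-\frac{i\,\xi\cdot(\widehat\bF+B\widehat h)}{\nu|\xi|^2},\qquad\widehat q(0)=0.
\]
The control contributes $-i\int_0^T\beta\cdot\widehat h\dt$ to $\widehat q(T)$, where
\[
\beta(t)=\exp\Big(-\int_t^T\frac c\nu\Big)\frac{B^T\xi}{\nu|\xi|^2}.
\]
By \eqref{frozen}, $\|\beta\|_{L^2_t}$ is comparable to $|k|^{-1}$. Let $\delta$ be $\widehat q_T$ minus the final value obtained without control, and take $\widehat h=i\delta\beta/\|\beta\|_{L^2_t}^2$. Then $\widehat q(T)=\widehat q_T$, and
\begin{equation}\label{symb}
|k|\,\|\widehat q\|_{H^1_t}+|k|^2\|\widehat\bv\|_{L^2_t}+\|\widehat h\|_{L^2_t}
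\lesssim|k|\,\|\widehat g\|_{L^2_t}+\|\widehat\bF\|_{L^2_t}+|k|\,|\widehat q_T|.
\end{equation}
Use this solution for $|k|\ge1$, and zero for $|k|<1$. The omitted low frequency part of the data is bounded in $\mathbb F^+$.
\end{proof}

For a unit vector $k'\in\R^2$, let $\cP_{k'}$ be the operator on the half-line $\R_+=\{s>0\}$ obtained from $\cP_0$ by replacing $\nabla_z$ with $(ik',\partial_s)$.

\begin{lemma}\label{halfline}
On $\R_+$, the operator $\cP_{k'}:\mathbb E\to\mathbb F$ is surjective.
\end{lemma}
\begin{proof}
The operators $-\cL_t$ and $-\Delta_t$ are coercive on $H^1_0(\R_+)$. To see this, extend by zero, take the Fourier transform, and use $1+k_3^2\lesssim|M(t)(k',k_3)|^2$. Their coefficients of $\partial_s^2$ are invertible, so both are isomorphisms from $H^2\cap H^1_0$ onto $L^2$. Put
\[
K_t=\diver_t(-\cL_t)^{-1}:L^2(\R_+)\to H^1(\R_+),
\]
which is norm continuous in $t$. The first two equations of $\cP_{k'}(q,\bv,h)=(g,\bF,q_T)$ reduce to
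\[
\Pt q=c(t)K_t\nabla_tq+g-K_t(\bF+Bh),\qquad q(0)=0.
\]
This is an ordinary differential equation in $H^1(\R_+)$, with an invertible propagator $\Phi(t,t')$. It therefore suffices to prove that
\[
\Lambda_+h=-\int_0^T\Phi(T,t)K_tB(t)h(t)\dt
\]
maps onto $H^1(\R_+)$.

\emph{The range is closed.} Extend $q_T\in H^1(\R_+)$ evenly to $\R$. Since $|(k',k_3)|\ge1$, the construction in Lemma \ref{whole} and \eqref{symb} give an exact solution $(q,\bv,h)$ on the whole line with data $(0,0,q_T)$. Its trace $\bv_b(t)=\bv(t,0)$ is bounded in $L^2(0,T;\mathbb C^3)$ by the norm of $q_T$. On $\R_+$, the triple $(q,\bv-e^{-s}\bv_b,h)$ satisfies the boundary condition. It solves the equations with $g=-\diver_t(e^{-s}\bv_b)$ and $\bF=\cL_t(e^{-s}\bv_b)$. Hence
\[
q_T=\Lambda_+h+\int_0^TC(t)\bv_b(t)\dt
\]
for a continuous family $C(t):\mathbb C^3\to H^1(\R_+)$. The last integral is a Hilbert--Schmidt operator acting on $\bv_b$. So $q_T\mapsto\Lambda_+h$ is a compact perturbation of the identity, and $\Ran\Lambda_+$ is closed.

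\emph{The range is dense.} Suppose that a functional $\ell$ annihilates it. By continuity, $\ell\circ\Phi(T,t)K_tB(t)=0$ for every $t$. By \eqref{frozen} with $k=e_3$, there are a time $t$ and a column $\bb$ of $B(t)$ with $\bb\cdot M(t)e_3\ne0$. Since $\Phi(T,t)$ is invertible, it suffices to show that $\{K_t(\bb f):f\in L^2(\R_+)\}$ is dense in $H^1(\R_+)$.

The operator $\bb\cdot\nabla_t$ is a nonzero multiple of $\partial_s+i\theta$ for some real $\theta$. The image of $H^2\cap H^1_0$ under it contains every $\psi\in C_c^\infty([0,\infty))$ with $\int_0^\infty e^{i\theta s}\psi\,\mathrm ds=0$. This integral is unbounded in the $H^1$ norm, so the image is dense in $H^1(\R_+)$.

Now let $\psi\in H^1(\R_+)$ be arbitrary. Solve $\mu\Delta_t\bv^0=-\kappa\nabla_t\psi$ with $\bv^0\in H^2\cap H^1_0$. Choose a scalar $w\in H^2\cap H^1_0$ for which
\[
r=\diver_t\bv^0+\bb\cdot\nabla_tw-\psi
\]
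is as small as we wish in $H^1$. The field $\bv=\bv^0+w\bb$ satisfies
\[
\diver_t\bv=\psi+r,\qquad\cL_t\bv=\mu(\Delta_tw)\bb+\kappa\nabla_tr.
\]
Therefore
\[
K_t\big(-\mu(\Delta_tw)\bb\big)=\psi+r+\kappa K_t\nabla_tr,
\]
which is arbitrarily close to $\psi$.
\end{proof}

\begin{lemma}\label{half}
On $\R^3_+$, the operator $\cP_0$ has a parametrix.
\end{lemma}
\begin{proof}
Split the data according to the tangential frequency $k'$.

By Lemma \ref{halfline}, $\cP_{k'}^*(\cP_{k'}\cP_{k'}^*)^{-1}$ is a right inverse of $\cP_{k'}$ for $|k'|=1$. It is continuous in $k'$, hence uniformly bounded. The case $|k'|=\tau\ge1$ reduces to this one in the variable $s=\tau z_3$, with unknowns $(q,\tau\bv,\tau^{-1}h)$ and data $(g,\tau^{-1}\bF,q_T)$. After scaling back, the estimate holds uniformly in $\tau$ with each $H^j(\R_+)$ norm replaced by
\[
\sum_{l\le j}\tau^{j-l}\|\partial_{z_3}^l\cdot\|_{L^2(\R_+)}.
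\]
By Plancherel's theorem, we obtain a bounded right inverse of $\cP_0$ on data with $|k'|\ge1$.

For data with $|k'|<1$, extend evenly in $z_3$, apply Lemma \ref{whole}, and restrict to $\R^3_+$. The trace $\bv_b$ of the resulting velocity has frequencies in $|k'|\le1$, so it is bounded in $L^2(0,T;H^j(\R^2))$ for every $j$. Subtracting $e^{-z_3}\bv_b$ restores the boundary condition, with an error bounded in $\mathbb F^+$.
\end{proof}

\subsection{Variable coefficients}
Near $z=0$ we have $\cP=\cP_0+\cP_1+\cP_2$. The operator $\cP_2$ contains the first order terms in $\bv$ that the change of variables produces in $\cL$. It maps $\mathbb E$ into $\mathbb F^+$. The operator $\cP_1$ contains terms in $\nabla_z\bv$ in its first component, and terms in $\nabla_z^2\bv$, $\nabla_zq$ and $h$ in its second. Its coefficients are smooth and vanish at $z=0$.

Let $\chi_\e(z)=\chi(z/\e)$, where $\chi\in C_c^\infty(\R^3)$ equals one on the unit ball. Each coefficient $a$ of $\chi_\e\cP_1$ satisfies
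\[
\|a\|_{L^\infty_z}+\|\nabla_za\|_{L^3_z}\lesssim\e,
\]
uniformly in $t$. By the embedding $H^1\subset L^6$, the norm of $\chi_\e\cP_1:\mathbb E\to\mathbb F$ is $O(\e)$. Let $\cS_0$ be the parametrix from Lemma \ref{whole} or Lemma \ref{half}. For small $\e$, the operator
\[
\cS_{y_0}=\cS_0(I+\chi_\e\cP_1\cS_0)^{-1}
\]
is a parametrix of $\cP_0+\chi_\e\cP_1$. On $\{|z|<\e\}$ the latter operator agrees with $\cP-\cP_2$.

Cover $\overline\Om$ by finitely many such neighborhoods, centered at points $y_j$. Take a subordinate partition of unity $\varphi_j$, and cutoffs $\psi_j$ supported in the same neighborhoods with $\psi_j\varphi_j=\varphi_j$. Transport them by the flow, so that they commute with $D_t$. With the changes of variables understood, put
\[
\cS=\sum_j\psi_j\,\cS_{y_j}\,\varphi_j .
\]
The first component of the commutator $[\cP,\psi_j]$ involves only $\bv$. The second involves only $\bv$, $\nabla\bv$ and $q$, and the third is zero. So the commutator maps $\mathbb E$ boundedly into $\mathbb F^+$. Hence $\cP\cS$ differs from $\sum_j\psi_j\varphi_j=I$ by a bounded operator from $\mathbb F$ to $\mathbb F^+$. This proves Proposition \ref{param}.

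\end{document}
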